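\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\pr}{\mathbf{Pr}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\exc}{\mathrm{exc}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
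\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bio}{\boldsymbol{\iota}}
\newcommand{\bde}{\boldsymbol{\delta}}
\newcommand{\hx}{\widehat{\mathbf{x}}}
\newcommand{\Ln}[1]{\left\|#1\right\|_{L^{16}}}

\title{A Recursive Algorithm for Kalman Filtering\\ with Adversarial Corruptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider state estimation in a known linear dynamical system when each observation is
replaced, with probability $\eta<1/2$, by an adversarial value. The best prior guarantee,
due to Chen, Koehler, Moitra and Yau, relies on sum-of-squares programming, requires
power-bounded dynamics, and grows logarithmically with the time horizon.
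We give a recursive filter with the same order of memory and work per step as the Kalman
filter. At every time, its mean squared error exceeds that of the Kalman filter run on the
uncorrupted data by $O(\eta\log(1/\eta))$, where the constant depends on the system and on
$1-2\eta$. This rate in $\eta$ is optimal. The guarantee covers every detectable system of
spectral radius at most one, and we show that no other system can be tracked for all
$\eta<1/2$. The filter adapts the inverse-margin reweighting that Diakonikolas and Zarifis
used to learn halfspaces with Massart noise.
\end{abstract}

\section{Introduction}

The subject of this work is the task of tracking a linear dynamical system from a stream of
observations, a constant fraction of which are controlled by an adversary. We are interested
in algorithms that can run indefinitely, so that neither their cost per step nor their error
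may grow with time.

\begin{definition}[Linear Dynamical System]\label{def:lds}
A system $\cS=(A,C,Q,P_0)$ consists of $A\in\R^{d\times d}$, $C\in\R^{p\times d}$ and positive
definite $Q,P_0\in\R^{d\times d}$. Its states and clean observations are
\[
\x_{t+1}=A\x_t+\w_t\,,\qquad \y^*_t=C\x_t+\bxi_t\,,\qquad t=0,1,2,\dots,
\]
where $\x_0\sim\cN(0,P_0)$, $\w_t\sim\cN(0,Q)$ and $\bxi_t\sim\cN(0,I)$ are
independent.\footnote{Any nonsingular covariance of $\bxi_t$ reduces to $I$ by a change of
coordinates.} The system is \emph{detectable} if $C\bv\ne0$ for every complex eigenvector
$\bv$ of $A$ whose eigenvalue has modulus at least $1$.
\end{definition}

With clean observations, the best predictor of $\x_t$ is
$\z_t=\E[\x_t\mid\y^*_0,\dots,\y^*_{t-1}]$, and its mean squared error stays bounded exactly
when the system is detectable. The Kalman filter~\cite{Kal60} computes $\z_t$ while storing
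$O((d+p)^2)$ real numbers and using $O((d+p)^3)$ operations per step. We call any filter with
these costs \emph{recursive}, allowing preprocessing that does not look at the data. Since the
Kalman filter is linear, one bad observation can move it arbitrarily far. We study the
following model of bad observations, which is the analogue of Massart noise for filtering.

\begin{definition}[Filtering with Adversarial Corruptions~\cite{CKMY22}]\label{def:model}
Let $c_0,c_1,\dots$ be i.i.d.\ $\mathrm{Bernoulli}(\eta)$ coins, independent of the system. If
$c_t=0$, then $\y_t=\y_t^*$. If $c_t=1$, then $\y_t$ is chosen by an adversary who sees all
states, noises and coins, past and future. We call the adversary \emph{causal} if its choice of
$\y_t$ does not use $c_{t+1},c_{t+2},\dots$. A filter knows $\cS$ and $\eta$, and computes
$\hx_t$ from $\y_0,\dots,\y_{t-1}$. Its \emph{excess error} is
\[
\exc_t=\E\|\hx_t-\x_t\|^2-\E\|\z_t-\x_t\|^2\,.
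\]
\end{definition}

Schick and Mitter~\cite{SM94} analyzed a robust version of the Kalman filter for outliers with
a known distribution, in the limit $\eta\to0$. They asked whether similar guarantees are
possible when the contamination is large and unknown. The main progress on this question is
due to Chen, Koehler, Moitra and Yau~\cite{CKMY22}. They observed that truncating the
observations is enough when the spectral radius $\rho(A)$ is below one, since the state then
stays near the origin. For eigenvalues on the unit circle they gave a polynomial-time
estimator, based on sum-of-squares programming, that tolerates any $\eta<1/2$.

Their result leaves three gaps. First, over $T$ steps, their bound on the average excess
prediction error contains a factor $\log T$. For fixed $\eta$, it therefore does not show that
the error stays bounded. Second, the estimator is not recursive. Third, they assume
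observability and $\sup_j\|A^j\|<\infty$. The latter excludes the constant-velocity model
$A=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$, a basic example in tracking.
This leads to the following question:
\begin{center}
\emph{For which systems can a recursive filter stay close to the Kalman filter forever,\\
at every contamination level below one half, and how close can it stay?}
\end{center}
\emph{We determine the exact class of such systems, and show that the optimal excess error
is of order $\eta\log(1/\eta)$.}

\subsection{Our Results and Techniques}

Let $\cM(A)$ be the product of $\max(1,|\alpha|)$ over the eigenvalues $\alpha$ of $A$, counted
with multiplicity. Thus $\cM(A)=1$ if and only if $\rho(A)\le1$.

\begin{theorem}[Main Result]\label{thm:main}
Let $\cS$ be detectable with $\rho(A)\le1$, and let $\beta\in(0,1)$. There is a constant
$\kappa=\kappa(\cS,\beta)$ such that, for every $0<\eta\le(1-\beta)/2$, a deterministic
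recursive filter achieves
\[
\sup_{t\ge0}\ \exc_t\le\kappa\,\eta\log(1/\eta)
\]
against every adversary. Against causal adversaries, the hypothesis $\rho(A)\le1$ can be
weakened to $\cM(A)\le1+\beta^2/2000$.
\end{theorem}

Under the assumptions of~\cite{CKMY22}, $\kappa$ is polynomial in $d$, $p$, $1/\beta$ and the
parameters of the system (Remark~\ref{rem:poly}). Its dependence on $d$ is worse than theirs;
Appendix~\ref{app:compare} compares the two results. The next theorem shows that the rate and
the hypotheses are the right ones. Here $K_t$ is the gain matrix of the Kalman filter.

\begin{theorem}[Lower Bounds]\label{thm:lower}
The following hold for all filters, recursive or not.
\begin{enumerate}
\item[(a)] If $0<\eta\le1/4$, some causal adversary forces
$\exc_{t+1}\ge c\,\|K_t\|^2\,\eta\log(1/\eta)$ for all $t$, where $c>0$ is universal.
\item[(b)] If $\cS$ is not detectable, or if $2\sqrt{\eta(1-\eta)}\,\rho(A)^2>1$, some causal
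adversary forces $\sup_t\E\|\hx_t-\x_t\|^2=\infty$.
\end{enumerate}
\end{theorem}

Thus a system can be tracked with bounded error for every $\eta<1/2$ if and only if it is
detectable and $\rho(A)\le1$. For such a system, the rate $\eta\log(1/\eta)$ is optimal unless
the Kalman gain tends to zero. At $\eta=(1-\beta)/2$, part~(b) rules out
$\rho(A)>(1-\beta^2)^{-1/4}=1+\beta^2/4+O(\beta^4)$. So the order $\beta^2$ in the last sentence
of Theorem~\ref{thm:main} is also optimal as $\beta\to0$.

\paragraph{Brief Overview of Techniques}
A large residual has two explanations: the observation is corrupted, or the filter has lost
the state. A filter that always assumes the first may never recover. One that always assumes
the second is steered by the adversary.

We start from the way Diakonikolas and Zarifis~\cite{DZ24} learn Massart halfspaces (found
independently in~\cite{CKST24}). They divide a convex loss by the margin of the current
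iterate, freeze this weight, and take one small step. The weight limits what any single label
can do, and a pointwise inequality shows that clean labels outweigh flipped ones. The losses
change in every round and are never minimized. They only supply directions along which a
distance to the target decreases on average. This suits filtering, where the target moves and
each observation is used once.

We divide the squared residual by its own frozen value. For this to help, the filter keeps a
scale $s$ next to its estimate, and the step changes both. A residual below the scale shrinks
it, and a residual above the scale enlarges it. Let $\be$ be the true prediction error and put
$V=s^2+\|\be\|^2$. We show that a clean observation yields progress $V$, up to noise, and that
\emph{no} observation undoes more than $V$ (Lemma~\ref{lem:structural}). The expected progress
is therefore $(1-2\eta)V$, however far the filter is from the state.

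Progress is measured by the potential $\|\x-\bmu\|^2_{\Sigma^{-1}}+\tr(H\Sigma)$. Here $\bmu$
is the estimate, $\Sigma$ is a matrix of scales, and $H$ is a norm adapted to the system. We
choose $H$ so that any expansion caused by the dynamics is paid for by the term $s^2$ in $V$.
The potential then contracts in a single step, and the error has bounded moments at all times.
An adversary who knows future coins is handled by averaging the same update over blocks of
fixed length. Finally, we use this coarse tracker to safeguard an ordinary Kalman filter, an
architecture taken from~\cite{CKMY22}. That filter may also discard a surprising observation,
but only once in any window of constant length. This rule gives the sharp rate.

\subsection{Notation}

Vectors are in boldface, and $\|\cdot\|$ is the Euclidean or operator norm. For $H\succ0$, let
$\|\bv\|_H^2=\bv^\top H\bv$. For a random scalar or vector $X$, let
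$\|X\|_{L^k}=(\E\|X\|^k)^{1/k}$. We use without comment that a centered Gaussian vector $\bg$
satisfies $\Ln{\|\bg\|^2}=O(\E\|\bg\|^2)$.

Let $P_t$ be the covariance of $\x_t-\z_t$, and let $\bio_t=\y^*_t-C\z_t$ be the innovation.
The Kalman filter is given by $\z_0=0$, $K_t=AP_tC^\top(CP_tC^\top+I)^{-1}$, and
\begin{equation}\label{eq:kf}
\z_{t+1}=A\z_t+K_t\bio_t\,,\qquad P_{t+1}=(A-K_tC)P_t(A-K_tC)^\top+K_tK_t^\top+Q\,.
\end{equation}
We use three standard facts~\cite{AM79}. The innovations are independent, with
$\bio_t\sim\cN(0,CP_tC^\top+I)$. The error $\x_t-\z_t$ is a centered Gaussian independent of
$\bio_0,\dots,\bio_{t-1}$. If $\cS$ is detectable, then $\sup_t\|P_t\|<\infty$.

\section{Our Algorithm and its Analysis: Proof of Theorem~\ref{thm:main}}\label{sec:main}

Throughout, $\eta\le(1-\beta)/2$, so that
\begin{equation}\label{eq:coin}
1-2c_t\ge\beta-2(c_t-\eta)\,.
\end{equation}
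The analysis of the tracker uses the system only through the following object.

\begin{definition}[Certificate]
Let $\gamma\in(0,1)$ and $\ell>0$. A matrix $H\succ0$ is a \emph{$(\gamma,\ell)$-certificate} if
\[
A^\top HA\preceq\gamma^2(H+C^\top C)\qquad\text{and}\qquad C^\top C\preceq\ell H\,.
\]
\end{definition}

The first condition says that $A$ contracts the norm $\|\cdot\|_H$, apart from an amount
visible through $C$. The second says that a single observation matters little in this norm.
The next lemma is proved in Appendix~\ref{app:omitted}.

\begin{lemma}\label{lem:cert}
If $\cS$ is detectable, then for every $\gamma<1$ close enough to $1$ there is a
$(\gamma,\ell)$-certificate with $\ell=4(\cM(A)^2\gamma^{-2d}-1)$.
\end{lemma}

The tracker stores $\bmu\in\R^d$ and $\Sigma\succ0$. Given an observation $\y$, it forms
\begin{equation}\label{eq:defs}
\begin{gathered}
S=C\Sigma C^\top+I\,,\qquad D=\Sigma C^\top S^{-1}C\Sigma\,,\qquad s^2=\tr(HD)\,,\\
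\br=S^{-1/2}(\y-C\bmu)\,,\qquad W=\frac{s^2}{s^2+\|\br\|^2}\,.
\end{gathered}
\end{equation}
Thus $\br$ is the normalized residual, and $s$ is the scale it is compared with. For a
candidate state $\x$, put $\be=S^{-1/2}C(\x-\bmu)$. Our reweighted loss is
\begin{equation}\label{eq:loss}
\cL(\be)=2W\|\be-\br\|^2-\big(s^2+\|\be\|^2\big)\,,
\end{equation}
in which $W$ and $s$ are frozen. To see where it comes from, suppose that the filter believes
$\be$ to have mean zero and second moment $s^2$. Its current squared loss is then
$\E\|\be-\br\|^2=s^2+\|\br\|^2$, which is the denominator of $W$. So its belief has expected loss
zero for every $\y$, while the true state will have negative expected loss. Lowering $\cL$
through the mean and the second moment suggests the step
\begin{equation}\label{eq:correct}
\textsc{Correct}(\bmu,\Sigma;C,\y)=
\Big(\bmu+2\lambda W\,\Sigma C^\top S^{-1}(\y-C\bmu),\ \ \Sigma-\lambda(2W-1)D\Big)\,.
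\end{equation}
This is the Kalman measurement update with two scalar multipliers, the second of which changes
sign at $\|\br\|=s$. We have $s=0$ only if $C=0$, and then \textsc{Correct} returns
$(\bmu,\Sigma)$.

\begin{center}
\fbox{\parbox{5.8in}{
\textbf{Input:} A system $\cS$, a $(\gamma,\ell)$-certificate $H$, and a step size $\lambda$.\\
\textbf{Output:} Estimates $\bmu_0,\bmu_1,\dots$
\begin{enumerate}
\item Set $\omega\gets\sqrt{\tr(HQ)/d}$, \ $\bmu_0\gets0$, \ $\Sigma_0\gets\omega H^{-1}$.
\item For $t=0,1,2,\dots$:
\begin{enumerate}
\item $(\bmu^+_t,\Sigma^+_t)\gets\textsc{Correct}(\bmu_t,\Sigma_t;C,\y_t)$.
\item $\bmu_{t+1}\gets A\bmu_t^+$ and
$\Sigma_{t+1}\gets\gamma^{-1}A\Sigma_t^+A^\top+\omega H^{-1}$.
\end{enumerate}
\end{enumerate}}}\\[4pt]
Algorithm 1: The Reweighted Tracker
\end{center}

\begin{theorem}[Tracking]\label{thm:track}
Let $H$ be a $(\gamma,\ell)$-certificate with $\ell\le\beta^2/224$, and let $\lambda=\beta/28$.
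Against any causal adversary and for every $t$, Algorithm~1 satisfies
\[
\Ln{\,\|\x_t-\bmu_t\|_H}=O\bigg(\gamma^t\,\frac{\tr(HP_0)}{\omega}
+\frac{p+\sqrt{d\,\tr(HQ)}}{1-\gamma}\bigg)\,,
\]
with a universal implied constant.
\end{theorem}

The proof rests on the following pointwise property of the loss.

\begin{lemma}[Structural Lemma]\label{lem:structural}
Let $s>0$, let $\be,\br\in\R^p$, and put $V=s^2+\|\be\|^2$. Then
\[
\cL(\be)\le-V+2\|\be-\br\|^2\qquad\text{and}\qquad\cL(\be)\le V\,.
\]
\end{lemma}

\begin{proof}
The first bound holds because $W\le1$. For the second, the Cauchy--Schwarz inequality gives
\[
s^2\|\be-\br\|^2\le\big(s\|\be\|+\|\br\|s\big)^2\le(s^2+\|\br\|^2)(\|\be\|^2+s^2)\,.
\]
Hence $W\|\be-\br\|^2\le V$, and $\cL(\be)\le2V-V$.
\end{proof}

For $\bv\in\R^d$ and $\Sigma\succ0$, define the potential
\[
\Phi(\bv,\Sigma)=\|\bv\|^2_{\Sigma^{-1}}+\tr(H\Sigma)\,.
\]
Since $\|\bv\|_H^2\le\|\bv\|^2_{\Sigma^{-1}}\tr(H\Sigma)$, we have
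$\|\bv\|_H\le\Phi(\bv,\Sigma)/2$. We bound the change of $\Phi$ under each of the two steps of
the algorithm.

\begin{lemma}[Correction Step]\label{lem:correct}
Let $0<\lambda\le1/2$, $H,\Sigma\succ0$ and $c\in\{0,1\}$. Let $C,\x,\bmu,\bxi,\y$ be arbitrary,
subject to $\y=C\x+\bxi$ if $c=0$. Put
$(\bmu^+,\Sigma^+)=\textsc{Correct}(\bmu,\Sigma;C,\y)$, $\be=S^{-1/2}C(\x-\bmu)$ and
$V=s^2+\|\be\|^2$. Then:
\begin{enumerate}
\item[(i)] $0\prec\Sigma^+\preceq2\Sigma$ and $V\le\Phi(\x-\bmu,\Sigma)$.
\item[(ii)] $\Phi(\x-\bmu^+,\Sigma^+)\le\Phi(\x-\bmu,\Sigma)-\lambda(1-2c)V+7\lambda^2V+\|\bxi\|^2$.
\item[(iii)] If $C^\top C\preceq\ell H$, then $\tr(C\Sigma C^\top)\le\ell V+p$.
\end{enumerate}
\end{lemma}

\begin{proof}
All claims are trivial if $C=0$, so assume $s>0$. Put
\[
B=S^{-1/2}C\Sigma^{1/2},\qquad \bu=\Sigma^{-1/2}(\x-\bmu),\qquad a=2W-1,\qquad \bg=2W\br\,.
\]
Then $\|B\|\le1$, $|a|\le1$, $\|\bg\|\le s$ and $\be=B\bu$. Also
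$D=\Sigma^{1/2}B^\top B\Sigma^{1/2}\preceq\Sigma$. These facts give (i).

For (ii), note that $\Sigma^+=\Sigma^{1/2}(I-\lambda aB^\top B)\Sigma^{1/2}$ and that
$\bu^+:=\Sigma^{-1/2}(\x-\bmu^+)=\bu-\lambda B^\top\bg$. We apply
$(1-z)^{-1}\le1+z+2z^2$, valid for $|z|\le1/2$, to the eigenvalues of $\lambda aB^\top B$. As
$(B^\top B)^2\preceq B^\top B$, this yields
\[
\|\x-\bmu^+\|^2_{(\Sigma^+)^{-1}}\le\|\bu^+\|^2+(\lambda a+2\lambda^2)\|B\bu^+\|^2\,.
\]
We have $\|\bu^+\|^2\le\|\bu\|^2-2\lambda\,\bg\cdot\be+\lambda^2V$. From
$B\bu^+=\be-\lambda BB^\top\bg$ we get
\[
\big|\,\|B\bu^+\|^2-\|\be\|^2\big|\le2\lambda s\|\be\|+\lambda^2s^2\le2\lambda V\,,
\]
and in particular $\|B\bu^+\|^2\le2V$. Finally, $\tr(H\Sigma^+)=\tr(H\Sigma)-\lambda as^2$.
Adding these bounds,
\[
\Phi(\x-\bmu^+,\Sigma^+)-\Phi(\x-\bmu,\Sigma)\le
\lambda\big[a(\|\be\|^2-s^2)-2\,\bg\cdot\be\big]+(1+2+4)\lambda^2V\,.
\]
Expanding \eqref{eq:loss} and using $2W\|\br\|^2=(1-a)s^2$ shows that the bracket equals
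$\cL(\be)$. If $c=0$, then $\|\be-\br\|=\|S^{-1/2}\bxi\|\le\|\bxi\|$. So
Lemma~\ref{lem:structural} gives $\cL(\be)\le-(1-2c)V+2\|\bxi\|^2$ for both values of $c$, and
(ii) follows.

For (iii), let $N=C\Sigma C^\top$. Since $z^2/(z+1)\ge z-1$ for $z\ge0$,
\[
\ell V\ge\ell\tr(HD)\ge\tr(CDC^\top)=\tr\big(N^2(N+I)^{-1}\big)\ge\tr N-p\,.\qedhere
\]
\end{proof}

\begin{lemma}[Prediction Step]\label{lem:predict}
Suppose that $A^\top HA\preceq\gamma^2(H+G)$. For all $\bv,\w$ and $\Sigma\succ0$,
\[
\Phi\big(A\bv+\w,\ \gamma^{-1}A\Sigma A^\top+\omega H^{-1}\big)\le
\gamma\big(\Phi(\bv,\Sigma)+\tr(G\Sigma)\big)+\|\w\|_H^2/\omega+\omega d\,.
\]
\end{lemma}

\begin{proof}
Let $\Sigma'=\gamma^{-1}A\Sigma A^\top+\omega H^{-1}$. We use the identity
\begin{equation}\label{eq:variational}
\|\bv\|^2_{\Sigma^{-1}}=\sup_{\bu}\ \big(2\,\bu\cdot\bv-\|\bu\|^2_\Sigma\big)\,.
\end{equation}
For every $\bu$,
\[
2\,\bu\cdot(A\bv+\w)-\|\bu\|^2_{\Sigma'}
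=\big(2(A^\top\bu)\cdot\bv-\gamma^{-1}\|A^\top\bu\|_\Sigma^2\big)
+\big(2\,\bu\cdot\w-\omega\|\bu\|^2_{H^{-1}}\big)\,.
\]
Hence $\|A\bv+\w\|^2_{(\Sigma')^{-1}}\le\gamma\|\bv\|^2_{\Sigma^{-1}}+\|\w\|_H^2/\omega$.
Moreover, $\tr(H\Sigma')\le\gamma\tr((H+G)\Sigma)+\omega d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:track}]
Let $\Phi_t=\Phi(\x_t-\bmu_t,\Sigma_t)$, let $V_t$ be the value of $V$ in round $t$, and put
$f_t=V_t/\Phi_t\in[0,1]$. By parts (i) and (iii) of Lemma~\ref{lem:correct},
$\tr(C\Sigma_t^+C^\top)\le2\ell V_t+2p$. Part (ii) and Lemma~\ref{lem:predict} with
$G=C^\top C$ then give
\[
\Phi_{t+1}\le\gamma\big(\Phi_t-\lambda(1-2c_t)V_t+(7\lambda^2+2\ell)V_t\big)+\zeta_t\,,
\qquad \zeta_t=\|\bxi_t\|^2+2p+\|\w_t\|^2_H/\omega+\omega d\,.
\]
Our parameters satisfy $7\lambda^2+2\ell\le\lambda\beta/2$. By \eqref{eq:coin},
\[
\Phi_{t+1}\le\gamma\,Y_t\Phi_t+\zeta_t\,,\qquad
Y_t=1-\lambda\beta f_t/2+2\lambda f_t(c_t-\eta)>0\,.
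\]
The pair $(\Phi_t,f_t)$ is determined by $\x_t$ and $\y_0,\dots,\y_{t-1}$. Since the adversary
is causal, it is independent of $c_t$. Hoeffding's lemma states that
$\E e^{z(c_t-\eta)}\le e^{z^2/8}$ for all real $z$. With $k=16$, so that $k\lambda\le\beta$, we
obtain
\[
\E[Y_t^k\mid\Phi_t,f_t]\le\exp\big(-k\lambda\beta f_t/2+k^2\lambda^2f_t^2/2\big)\le1\,.
\]
Minkowski's inequality now gives $\Ln{\Phi_{t+1}}\le\gamma\Ln{\Phi_t}+\Ln{\zeta_t}$. We have
$\Ln{\zeta_t}=O(p+\sqrt{d\tr(HQ)})$ and $\Ln{\Phi_0}=O(\tr(HP_0)/\omega+\omega d)$. Unrolling the
recursion and using $\|\x_t-\bmu_t\|_H\le\Phi_t/2$ proves the theorem.
\end{proof}

\begin{remark}
The proof uses the noise only through its moments. It also applies to time-varying systems,
given matrices $H_t\succ0$ with $A_t^\top H_{t+1}A_t\preceq\gamma^2(H_t+C_t^\top C_t)$ and
$C_t^\top C_t\preceq\ell H_t$: the recursion for $\Ln{\Phi_t}$ is unchanged, for any fixed
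$\omega>0$.
\end{remark}

The error of the tracker is bounded, but it need not approach that of the Kalman filter as
$\eta\to0$. A second filter, run alongside it, closes this gap.

\begin{center}
\fbox{\parbox{5.8in}{
\textbf{Input:} A system $\cS$, the rate $\eta$, and the estimates $\bmu_t$ of a tracker.\\
\textbf{Output:} Estimates $\hx_0,\hx_1,\dots$
\begin{enumerate}
\item Let $b_0$ and the integer $L$ be large enough constants, depending only on $\cS$.\\
Set $h\gets b_0\sqrt{\log(1/\eta)}$, \ $R\gets\eta^{-1/8}$, \ $\hx_0\gets0$.
\item For $t=0,1,2,\dots$:
\begin{enumerate}
\item If $\|\y_t-C\hx_t\|>h$ and none of the previous $L$ rounds was skipped, then \emph{skip}
round $t$: set $\hx_{t+1}\gets A\hx_t$.
\item Otherwise, let $\tilde\y_t$ be the projection of $\y_t$ onto the ball of radius $R$
around $C\bmu_t$, and set $\hx_{t+1}\gets A\hx_t+K_t(\tilde\y_t-C\hx_t)$.
\end{enumerate}
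\end{enumerate}}}\\[4pt]
Algorithm 2: The Safeguarded Kalman Filter
\end{center}

\begin{proposition}\label{prop:refine}
Let $\cS$ be detectable and $0<\eta<1/2$. Fix any adversary, and suppose that
$\sup_t\Ln{\x_t-\bmu_t}\le\Gamma$. Then Algorithm~2 has
$\sup_t\exc_t\le\kappa'\eta\log(1/\eta)$, where $\kappa'$ depends only on $\cS$ and $\Gamma$.
\end{proposition}

\begin{proof}
In this proof, $\lesssim$ and $O(\cdot)$ hide constants depending only on $\cS$ and $\Gamma$.
Intervals of rounds are understood to omit negative times.

The matrices $P_t$ are bounded above, and $P_{t+1}\succeq Q$. So the norms
$|\bv|_t:=\|\bv\|_{P_t^{-1}}$ are uniformly equivalent to the Euclidean norm, and the $K_t$ are
bounded. By \eqref{eq:kf}, $(A-K_tC)P_t(A-K_tC)^\top\preceq P_{t+1}-Q\preceq\tau^4P_{t+1}$ for a
constant $\tau\in[1/2,1)$. Equivalently,
\begin{equation}\label{eq:kfcontract}
|(A-K_tC)\bv|_{t+1}\le\tau^2|\bv|_t\qquad\text{for all }\bv\,.
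\end{equation}
Fix $b_1\ge1$ such that $|A\bv-K_t\bu|_{t+1}\le b_1|\bv|_t$ for all $t$ whenever
$\|\bu\|\le\|C\bv\|$. Choose $L$ with $(b_1/\tau^2)^{1/L}\le1/\tau$. Choose
$b_0\ge1+2\|C\|$ so large that the Gaussian tail bound gives $\pr[\|\bio_t\|>h/2]\le2\eta^2$
for all $t$ and $\eta$. Note that $\|C\|\eta\le h/2$.

Let $\bde_t=\hx_t-\z_t$. Then $\bde_0=0$ and
\begin{equation}\label{eq:delta}
\bde_{i+1}=\begin{cases}A\bde_i-K_i\bio_i&\text{if round $i$ is skipped,}\\
(A-K_iC)\bde_i+K_i(\tilde\y_i-\y_i^*)&\text{otherwise.}\end{cases}
\end{equation}
Put $m_i=b_1$ if round $i$ is skipped and $m_i=\tau^2$ otherwise. Any $j$ consecutive rounds
contain at most $1+j/L$ skips. So the product of their factors $m_i$ is at most
$\tau^{2j}(b_1/\tau^2)^{1+j/L}\lesssim\tau^j$. By \eqref{eq:kfcontract} and \eqref{eq:delta},
\[
|\bde_{i+1}|_{i+1}\le m_i|\bde_i|_i+O\big(\|\bio_i\|+R+\|\y_i^*-C\bmu_i\|\big)\,.
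\]
Unrolling and applying Minkowski's inequality gives the crude bound
\begin{equation}\label{eq:crude}
\Ln{\bde_t}\lesssim R\qquad\text{for all }t\,.
\end{equation}

Call round $i$ \emph{typical} if $\|\bio_i\|\le h/2$, $\|\y^*_i-C\bmu_i\|\le R$ and
$\|\bde_i\|\le1/\eta$. By the choice of $b_0$ and Markov's inequality, a round fails to be
typical with probability $\lesssim\eta^2+R^{-16}+(R\eta)^{16}\lesssim\eta^2$. Call round $i$
\emph{good} if it is typical and $c_i=0$.

In a good round, $|\bde_{i+1}|_{i+1}\le m_i|\bde_i|_i$. Indeed, if the round is not skipped,
then $\tilde\y_i=\y_i^*$. If it is skipped, then $\|\bio_i-C\bde_i\|>h$, so
$\|\bio_i\|\le\|C\bde_i\|$ and the definition of $b_1$ applies. Hence there is a constant $b_2$
such that
\begin{equation}\label{eq:decay}
\|\bde_{i+j}\|\le b_2\tau^j\|\bde_i\|\qquad\text{whenever rounds $i,\dots,i+j-1$ are good.}
\end{equation}
Let $J\ge L$ be the least integer with $b_2\tau^J\le\eta^2$, so that $J\lesssim\log(1/\eta)$.
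By \eqref{eq:decay},
\begin{equation}\label{eq:settled}
\|\bde_i\|\le\eta\qquad\text{whenever rounds $i-J,\dots,i-1$ are good.}
\end{equation}
(For $i<J$ this uses $\bde_0=0$.) Fix $t$, and let $\mathcal G$ be the event that rounds
$t-3J,\dots,t-1$ are all typical and that at most one of them has $c_i=1$. Then
$\pr[\mathcal G^c]\lesssim J^2\eta^2$.

\begin{claim}\label{clm:isolated}
On $\mathcal G$, we have $\|\bde_t\|\lesssim U:=\eta+h\sum_{i<t}c_i\tau^{t-i}$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{clm:isolated}]
If rounds $t-J,\dots,t-1$ are good, apply \eqref{eq:settled}. Otherwise, $c_i=1$ for exactly
one $i\in[t-J,t-1]$, and the other rounds in $[i-2J,t-1]$ are good. By \eqref{eq:settled},
$\|\bde_{j}\|\le\eta$ for all $j\in[i-L,i]$. For $j\in[i-L,i-1]$ this gives
$\|\y_j-C\hx_j\|\le h/2+\|C\|\eta\le h$, so none of these rounds is skipped.

Therefore either round $i$ is skipped, or $\|\y_i-C\hx_i\|\le h$. In the latter case,
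$\y_i^*$ lies in the ball onto which we project, and so
\[
\|\tilde\y_i-\y_i^*\|\le\|\y_i-\y_i^*\|\le h+\|C\bde_i\|+\|\bio_i\|\le2h\,.
\]
In both cases \eqref{eq:delta} gives $\|\bde_{i+1}\|\lesssim h$. Then \eqref{eq:decay} gives
$\|\bde_t\|\lesssim h\tau^{t-i}$.
\end{proof}

We have $\exc_t\le\E X$, where $X=\|\bde_t\|^2+2\|\bde_t\|\,\|\z_t-\x_t\|$. The variable $U$
depends only on the coins, so it is independent of $\z_t-\x_t$. Also $\E U\lesssim\eta h$, and
$\E U^2\lesssim\eta h^2$ by Cauchy--Schwarz. Thus $\E[X\mathbf 1_{\mathcal G}]\lesssim\eta h^2$.
By H\"older's inequality and \eqref{eq:crude},
\[
\E[X\mathbf 1_{\mathcal G^c}]\le\|X\|_{L^8}\,\pr[\mathcal G^c]^{7/8}
\lesssim R^2(J\eta)^{7/4}=J^{7/4}\eta^{3/2}\lesssim\eta\,.
\]
Since $h^2=b_0^2\log(1/\eta)$, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that the adversary is causal and $\cM(A)\le1+\beta^2/2000$. Then
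$4(\cM(A)^2-1)<\beta^2/224$, so Lemma~\ref{lem:cert} provides a certificate with
$\ell\le\beta^2/224$. Theorem~\ref{thm:track} bounds $\sup_t\Ln{\x_t-\bmu_t}$ in terms of $\cS$
and $\beta$ alone. For a general adversary and $\rho(A)\le1$, Theorem~\ref{thm:block} in
Appendix~\ref{app:block} gives such a bound for a blocked version of Algorithm~1. In both cases
Proposition~\ref{prop:refine} gives the claimed excess error. Each filter stores a constant
number of counters, vectors and matrices of side at most $\max(d,p)$, and performs a constant
number of matrix operations per step. So their combination is recursive.
\end{proof}

\section{Conclusions and Open Problems}

Changing two scalars in the Kalman update gives a tracker that withstands any contamination
level below one half. Combined with a safeguarded Kalman filter, it attains the optimal rate in
$\eta$ at all times. Two questions remain. We have not optimized the dependence of $\kappa$ on
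the dimension, and we do not know whether the nearly linear dependence of~\cite{CKMY22} is
compatible with a recursive filter and a time-uniform bound. Also, for an exponentially
unstable system we do not determine the exact contamination level at which tracking becomes
impossible.

\appendix
\section*{Appendix}

\paragraph{Organization}
Appendix~\ref{app:related} discusses earlier work. Appendix~\ref{app:block} treats adversaries
that know future coins. Appendix~\ref{app:lower} proves the lower bounds, and
Appendix~\ref{app:omitted} constructs certificates.

\section{Related and Prior Work}\label{app:related}

\subsection{Additional Related Work}

Reweighting by the inverse margin, which we take from~\cite{DZ24,CKST24}, has precursors
in~\cite{CKMY20,DKTZ24}. These works concern the classification of a fixed target. Linear
regression with a fixed target and randomly located adversarial responses was studied
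in~\cite{CKMY21}.

Several other ingredients of Algorithm~1 have a history. The weight $W$ is the one that arises
in maximum likelihood estimation of a Cauchy location and scale, whose geometry is described
in~\cite{McC96}. A covariance that can grow after a surprising observation appears in the
approximate Bayesian filter of~\cite{Mas75}. Enlarging and shrinking a range to recapture a
lost state is the zooming technique of quantized control~\cite{BL00}, where $\log\cM(A)$ is the
critical data rate~\cite{NE04}. The form of $\Phi$ is familiar from full-matrix
AdaGrad~\cite{DHS11}, and a related potential was recently used for contextual
search~\cite{CFG26}.

Many recursive filters downweight outliers. Recent ones with theoretical support
include~\cite{DM24,RR26}, which bound the influence of an outlying observation. To our
knowledge, these analyses do not bound the error in the model of Definition~\ref{def:model}.
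Other lines of work consider erasures at known times~\cite{SSF04}, attacks on a fixed subset of
the sensors~\cite{FTD14}, and the identification of an unknown system from corrupted
data~\cite{KL26,RT26}.

\subsection{Comparison with \cite{CKMY22}}\label{app:compare}

Theorem~\ref{thm:main} uses the corruption model of~\cite{CKMY22}. It removes the dependence
on the horizon, replaces the semidefinite program by a recursion, and weakens observability and
power-boundedness to conditions that are necessary. Our benchmark is also stronger. It sees all
the clean observations, whereas theirs sees only those from uncorrupted rounds.

In other respects the results are not comparable. Their bound holds with high probability for
the time-averaged error, while ours holds in expectation at each time. Their bound is nearly
linear in the dimensions, so it can be smaller than ours on a given finite horizon. They also
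treat offline smoothing, which we do not.

\section{Tracking Against General Adversaries via Blocks}\label{app:block}

The proof of Theorem~\ref{thm:track} used causality once, to make $f_t$ independent of $c_t$.
Here we replace that independence by uniform convergence over all states of the filter.

\begin{theorem}\label{thm:block}
Let $\cS$ be detectable with $\rho(A)\le1$, and let $\beta\in(0,1)$. There are a deterministic
recursive filter and a constant $\Gamma(\cS,\beta)$ such that
$\sup_t\Ln{\x_t-\bmu_t}\le\Gamma$ for every $\eta\le(1-\beta)/2$ and every adversary.
\end{theorem}

Fix a $(\gamma,\ell)$-certificate $H$, a block length $n$ and a step size $\lambda$, all
chosen below. Put $C_j=CA^j$. The filter is initialized as in Algorithm~1. Let $(\bmu,\Sigma)$
be its state at the first time $t_0$ of a block. For $j=0,\dots,n-1$, it outputs
$\bmu_{t_0+j}=A^j\bmu$, and then adds $\textsc{Correct}(\bmu,\Sigma;C_j,\y_{t_0+j})$ to a running
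sum. Let $(\bar\bmu,\bar\Sigma)$ be the average of these $n$ pairs. The next block starts from
\[
\big(A^n\bar\bmu,\ \ \gamma^{-n}A^n\bar\Sigma(A^n)^\top+\omega H^{-1}\big)\,.
\]
The powers $A^j$ are updated incrementally, so the filter is recursive.

Let $V_j(\bv,\Sigma)$ be the quantity $V$ of Lemma~\ref{lem:correct} for the matrix $C_j$ and the
error $\bv=\x-\bmu$. With $S_j=C_j\Sigma C_j^\top+I$, it equals
\[
V_j(\bv,\Sigma)=\bv^\top C_j^\top S_j^{-1}C_j\bv+\tr(H\Sigma C_j^\top S_j^{-1}C_j\Sigma)\,.
\]
The following variable depends only on the coins of the block:
\[
\Delta=\sup_{\bv\in\R^d,\ \Sigma\succ0}\ \bigg|\frac1n\sum_{j<n}(c_{t_0+j}-\eta)\,
\frac{V_j(\bv,\Sigma)}{\Phi(\bv,\Sigma)}\bigg|\,.
\]
We bound it with two standard results.

\begin{fact}[{\cite[Theorem 8.3]{AB99}}]\label{fct:warren}
Suppose that, for each $o$, the map $\bu\mapsto g(\bu,o)$ is a polynomial on $\R^k$ of degree at
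most $q$. Then the sets $\{o:g(\bu,o)\ge0\}$, for $\bu\in\R^k$, form a class of VC dimension
$O(k\log(2q))$.
\end{fact}

\begin{fact}[{\cite[Theorem 2.6.7 and Corollary 2.2.8]{VW96}}]\label{fct:dudley}
Let $\mathcal F$ be a class of $[0,1]$-valued functions on $\{0,\dots,n-1\}$ whose subgraphs have
VC dimension at most $v$, where $v\ge1$. If $X_0,\dots,X_{n-1}$ are independent and centered with
$|X_j|\le1$, then $\E\sup_{f\in\mathcal F}|\frac1n\sum_jX_jf(j)|=O(\sqrt{v/n})$.
\end{fact}

\begin{claim}\label{clm:uniform}
$\Ln{\Delta}=O\big(\sqrt{d^2\log(d+p)/n}\big)$, with a universal implied constant.
\end{claim}

\begin{proof}
The functions $j\mapsto V_j/\Phi$ take values in $[0,1]$ by Lemma~\ref{lem:correct}(i). Fix $j$
and a threshold $z$, and multiply the inequality $V_j\ge z\Phi$ by $\det S_j\det\Sigma>0$. By
Cramer's rule, the result is a polynomial inequality of degree at most $d+p+1$ in the at most
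$2d^2$ entries of $(\bv,\Sigma)$. Facts~\ref{fct:warren} and~\ref{fct:dudley} now bound
$\E\Delta$. Changing one coin changes $\Delta$ by at most $1/n$, so McDiarmid's inequality gives
$\Ln{\Delta-\E\Delta}=O(1/\sqrt n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
Let $\chi=16d$. Since $\cM(A)=1$, Lemma~\ref{lem:cert} provides an
$(e^{-\theta},\chi\theta)$-certificate for every small enough $\theta>0$. The bound of
Claim~\ref{clm:uniform} does not involve $H$. So we can first choose
$n=O(\chi^2d^2\log(d+p)/\beta^2)$ with $\Ln{\Delta}\le\beta/(64\chi)$, and then choose such a
$\theta\le\beta^2/(224\,n\chi)$. Set
\[
\gamma=e^{-\theta},\qquad \ell=\chi\theta,\qquad \lambda=16n\ell/\beta\,.
\]
Then $\lambda\le\beta/14$, and hence $7\lambda^2+8n\ell\le\lambda\beta$. Also $(1+\ell)^n\le2$
and $\gamma^{-2n}\le2$.

The certificate gives $A^\top HA\preceq(1+\ell)H$. So for $j\le n$,
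\begin{equation}\label{eq:blocklev}
(A^j)^\top HA^j\preceq2H\qquad\text{and}\qquad C_j^\top C_j\preceq2\ell H\,.
\end{equation}
With $F=A/\gamma$, it also gives
$(F^{j+1})^\top HF^{j+1}\preceq(F^j)^\top HF^j+\gamma^{-2j}C_j^\top C_j$. Summing over $j<n$,
\[
(A^n)^\top HA^n\preceq\gamma^{2n}(H+G)\,,\qquad\text{where } G=2\sum_{j<n}C_j^\top C_j\,.
\]

Consider block $i$, which starts at $t_0=in$. Let $\Phi_i=\Phi(\x_{t_0}-\bmu,\Sigma)$ and
$V_j=V_j(\x_{t_0}-\bmu,\Sigma)$. Let $\bar V$ be the average of the $V_j$, and let $\Delta_i$ be
the value of $\Delta$. Write $\y^*_{t_0+j}=C_j\x_{t_0}+\bxi_j'$ and
$\x_{t_0+n}=A^n\x_{t_0}+\w'$, where $\bxi'_j$ and $\w'$ are fixed linear functions of the noise in
this block. By \eqref{eq:variational}, $\Phi$ is jointly convex. Averaging
Lemma~\ref{lem:correct}(ii) over $j$ and using \eqref{eq:coin},
\[
\Phi(\x_{t_0}-\bar\bmu,\bar\Sigma)\le\Phi_i-(\lambda\beta-7\lambda^2)\bar V
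+2\lambda\Delta_i\Phi_i+\frac1n\sum_{j<n}\|\bxi_j'\|^2\,.
\]
Since $\bar\Sigma\preceq2\Sigma$, Lemma~\ref{lem:correct}(iii) and \eqref{eq:blocklev} give
$\tr(G\bar\Sigma)\le8n\ell\bar V+4np$. Now apply Lemma~\ref{lem:predict} with $A^n$ and
$\gamma^n$ in place of $A$ and $\gamma$. The total coefficient of $\bar V$ is nonpositive, so
\[
\Phi_{i+1}\le Y_i\Phi_i+\zeta_i\,,\qquad Y_i=\gamma^n(1+2\lambda\Delta_i)\,,\qquad
\zeta_i=\frac1n\sum_{j<n}\|\bxi_j'\|^2+4np+\frac{\|\w'\|_H^2}{\omega}+\omega d\,.
\]
This holds for every outcome, and the adversary affects none of $\Phi_0$, $Y_i$, $\zeta_i$.
These variables are mutually independent, and the $\zeta_i$ are identically distributed.
Moreover,
\[
\Ln{Y_i}\le\exp\big(-n\theta+2\lambda\Ln{\Delta_i}\big)\le e^{-n\theta/2}\,.
\]
Unrolling gives $\Phi_i\le\Phi_0\prod_{l<i}Y_l+\sum_{j<i}\zeta_j\prod_{j<l<i}Y_l$. By
independence and Minkowski's inequality,
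\[
\Ln{\Phi_i}\le\Ln{\Phi_0}+\frac{\Ln{\zeta_0}}{1-e^{-n\theta/2}}\,.
\]
Finally, $\x_{t_0+j}-A^j\bmu$ is the sum of $A^j(\x_{t_0}-\bmu)$ and a Gaussian vector whose law
depends only on $j<n$. By \eqref{eq:blocklev}, the first term has $H$-norm at most $\Phi_i$.
\end{proof}

\section{Lower Bounds: Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}[Proof of (a)]
Let $S_t=CP_tC^\top+I$, and let $\bu_t$ be a top right singular vector of $K_tS_t^{1/2}$. Define
$q$ by $\pr[\cN(0,1)\ge q]=\eta$. For $\eta\le1/4$ we have $q>0$ and
$q^2=\Omega(\log(1/\eta))$. The set $E_t=\{\bo:\bu_t\cdot S_t^{-1/2}\bo\ge q\}$ satisfies
$\pr[\bio_t\in E_t]=\eta$. Every $\bo\in E_t$ has
$\|K_t\bo\|\ge q\|K_tS_t^{1/2}\|\ge q\|K_t\|$.

The adversary draws $\bio_t'$, independently of everything else, from the law of $\bio_t$
conditioned on $E_t$. When $c_t=1$, it reports $\y_t=C\z_t+\bio_t'$. Put $\bo_t=\y_t-C\z_t$ and
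$\mathcal P=(\bio_i,\bio_i',c_i)_{i<t}$, and include any private randomness of the filter in
$\mathcal P$. Then $\z_t$ is a function of $\mathcal P$, and $\hx_{t+1}$ is a function of
$(\mathcal P,\bo_t)$. Also, $\mathcal P$ is independent of $(\bio_t,\bio_t',c_t)$, and the
centered vector $\x_{t+1}-\z_{t+1}$ is independent of all of these. Therefore
\[
\exc_{t+1}=\E\|\hx_{t+1}-A\z_t-K_t\bio_t\|^2\ge\E\,\tr\mathrm{Cov}(K_t\bio_t\mid\bo_t)\,.
\]
Given $\bo_t=\bo\in E_t$, Bayes' rule shows that $c_t=0$ with probability
$(1-\eta)/(2-\eta)\in[1/3,1/2]$. The conditional mean of $K_t\bio_t$ is $K_t\bo$ if $c_t=0$, and
zero if $c_t=1$. By the law of total variance, the trace is at least $\frac29q^2\|K_t\|^2$. Since
$\pr[\bo_t\in E_t]\ge\eta$, the claim follows.
\end{proof}

\begin{proof}[Proof of (b)]
Suppose that $\cS$ is not detectable, so that $A\bv=\alpha\bv$ and $C\bv=0$ with $\bv\neq0$ and
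$|\alpha|\ge1$. Then $(A-K_tC)\bv=\alpha\bv$ for all $t$. If $P_t$ were bounded, the derivation
of \eqref{eq:kfcontract} would apply and give $\alpha^t\bv\to0$. So $P_t$ is unbounded, and the
adversary need not alter any observation.

Now suppose that $2\sqrt{\eta(1-\eta)}\,\rho(A)^2>1$. Write $\x_0=\sigma\bar\x$, where
$\bar\x\sim\cN(0,P_0)$ and $\sigma$ is an independent uniform sign. When $c_i=1$, the adversary
reports the observation that the same noise would have produced from $-\x_0$. Reveal to the
filter $\bar\x$, all the noise, and the bits $\sigma(-1)^{c_i}$ for $i<t$. These determine
$\y_0,\dots,\y_{t-1}$, and they leave two candidates for $\x_t$ at distance $2\|A^t\bar\x\|$.

The candidate nearer to $\hx_t$ defines a guess of $\sigma$. The optimal guess is the majority of
the bits. So, conditionally on $\bar\x$, any guess fails with probability at least
$\pr[\mathrm{Bin}(t,\eta)>t/2]$. By Stirling's formula, this equals
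$(2\sqrt{\eta(1-\eta)})^{t}e^{-o(t)}$. A failed guess means an error of at least
$\|A^t\bar\x\|$. Since $\E\|A^t\bar\x\|^2\ge\lambda_{\min}(P_0)\,\rho(A)^{2t}$, the mean squared
error diverges.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:main}}\label{app:omitted}

\subsection{Proof of Lemma~\ref{lem:cert}}

Take $\gamma$ such that no eigenvalue of $A$ has modulus in $[\gamma,1)$, and put $F=A/\gamma$.
The definition of a certificate is invariant under a change of basis. So we may assume that
$F=\mathrm{diag}(F_1,F_2)$ and $C=(C_{(1)},C_{(2)})$, where $\rho(F_1^{-1})<1$ and $\rho(F_2)<1$.
Either block may be empty. Define
\[
H_1=\sum_{j\ge1}(C_{(1)}F_1^{-j})^\top C_{(1)}F_1^{-j}\,,\qquad
H_2=\sum_{j\ge0}(F_2^j)^\top F_2^j\succeq I\,.
\]
The kernel of $H_1$ is invariant under $F_1^{-1}$. If it were nonzero, its complexification
would contain an eigenvector annihilated by $C_{(1)}$, contrary to detectability. So
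$H_1\succ0$. Moreover,
\[
F_1^\top H_1F_1=H_1+C_{(1)}^\top C_{(1)}\,,\qquad F_2^\top H_2F_2=H_2-I\,.
\]
Taking determinants in the first identity gives
\[
\det\big(I+C_{(1)}H_1^{-1}C_{(1)}^\top\big)=(\det F_1)^2\le\cM(A)^2\gamma^{-2d}=1+\ell/4\,.
\]
Hence $C_{(1)}^\top C_{(1)}\preceq(\ell/4)H_1$. Let $H=\mathrm{diag}(H_1/2,\,bH_2)$, with
$b>\|C_{(2)}\|^2\max(1,2/\ell)$. For $\bv=(\bv_1,\bv_2)$,
\begin{align*}
\|F\bv\|_H^2-\|\bv\|_H^2&=\tfrac12\|C_{(1)}\bv_1\|^2-b\|\bv_2\|^2
\le\|C\bv\|^2+\|C_{(2)}\bv_2\|^2-b\|\bv_2\|^2\le\|C\bv\|^2\,,\\
\|C\bv\|^2&\le2\|C_{(1)}\bv_1\|^2+2\|C_{(2)}\bv_2\|^2\le\ell\|\bv\|_H^2\,.
\end{align*}
These are the two required inequalities.\qed

\subsection{Polynomial Constants for Power-Bounded Systems}

Under the assumptions of~\cite{CKMY22}, Lemma~\ref{lem:cert} has a quantitative counterpart.

\begin{lemma}\label{lem:poly}
Suppose that $\|A^j\|\le\Lambda$ for all $j\ge0$, that $\|C\|\le\Lambda$, and that
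$\sum_{j<n_0}(CA^j)^\top CA^j\succeq\Lambda^{-2}I$. Let $\chi=110\Lambda^6n_0$. For every
$0<\theta\le1/n_0$ there is an $(e^{-\theta},\chi\theta)$-certificate $H$ with
\[
\frac{\Lambda^2}{\chi\theta}\,I\preceq H\preceq\frac{16\Lambda^4}{\theta^2}\,I\,.
\]
\end{lemma}

\begin{proof}
Let $\gamma=e^{-\theta}$, let $N\in[1/\theta,2/\theta]$ be a multiple of $n_0$, and let
$b=4\Lambda^4N^2$. Define
\[
\|\bv\|_H^2=\inf\ \sum_{j\ge1}\gamma^{2j}\big(\|C\bu_j\|^2+b\|\bu_{j-1}-A\bu_j\|^2\big)\,,
\]
where the infimum is over finitely supported sequences with $\bu_0=\bv$. A partial infimum of a
nonnegative quadratic form is a quadratic form, so this defines $H$. Taking $\bu_j=0$ for
$j\ge1$ gives $H\preceq bI$. Prepending $A\bv$ to a sequence for $\bv$ gives
$\|A\bv\|_H^2\le\gamma^2(\|C\bv\|^2+\|\bv\|_H^2)$.

For the lower bound, fix a sequence and put $\epsilon=\sum_{j=1}^N\|\bu_{j-1}-A\bu_j\|$.
Telescoping gives $\|\bu_{j-i}-A^i\bu_j\|\le\Lambda\epsilon$ for $0\le i\le j\le N$. Thus, for
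$j\in\{n_0,2n_0,\dots,N\}$,
\[
\|\bv\|\le\Lambda\|\bu_j\|+\Lambda\epsilon
\le\Lambda^2\Big(\sum_{i<n_0}\|CA^i\bu_j\|^2\Big)^{1/2}+\Lambda\epsilon
\le\Lambda^2\Big(\sum_{i<n_0}\|C\bu_{j-i}\|^2\Big)^{1/2}+2\Lambda^4\sqrt{n_0}\,\epsilon\,.
\]
We square, sum over these $j$, and apply Cauchy--Schwarz to $\epsilon$. This gives
\[
\frac N{n_0}\|\bv\|^2\le2\Lambda^4\sum_{j=1}^N\big(\|C\bu_j\|^2+b\|\bu_{j-1}-A\bu_j\|^2\big)\,.
\]
Since $\gamma^{2j}\ge e^{-4}$ for $j\le N$ and $2e^4\le110$, we get
$H\succeq\Lambda^2(\chi\theta)^{-1}I$. This also gives $C^\top C\preceq\chi\theta H$.
\end{proof}

\begin{remark}\label{rem:poly}
For such a system, run the proof of Theorem~\ref{thm:block} with this $\chi$ and with
$\theta=\min(1/n_0,\ \beta^2/(224\,n\chi))$. Then $n$, $1/\theta$ and $\|H^{\pm1}\|$ are
polynomial in $d$, $p$, $n_0$, $\Lambda$ and $1/\beta$. Hence $\Gamma$ is polynomial in these
parameters and in $\|Q^{\pm1}\|$ and $\|P_0^{\pm1}\|$. The same holds for $\sup_t\|P_t\|$: the
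Kalman filter is at least as accurate as the zero estimate for $t<n_0$, and as least squares on
the last $n_0$ clean observations afterwards. Therefore $1/(1-\tau)$, $b_0$, $b_1$, $b_2$, $L$
and $J/\log(1/\eta)$ in the proof of Proposition~\ref{prop:refine} are polynomially bounded, and
so is $\kappa$.
\end{remark}

\end{document}
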